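# The Log-Shift Posterior on a Lattice: Polynomial-Time Bayesian Inference for Multiple Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Gaussian graphical models describe uncertainty about a network, but their posteriors are difficult to compute. Zhu and Barber found a hierarchical model for several graphs whose posterior mode solves a convex problem, although its log-shift penalty is nonconvex. We show that at the usual tuning its full posterior is inconsistent when the dimension $p$ is much larger than the sample size $n$. We then keep the same objective and place the parameters on a lattice with spacing of order $n^{-1/2}$. The new posterior contracts at the usual sparse rate up to one logarithmic factor. For a smooth extension of it, the entrywise Gibbs sampler has relaxation time $O(p^2)$, with no assumption on sparsity or signal strength. Under standard conditions on the true graphs, this gives polynomial-time sampling from the posterior itself, even with arbitrarily weak edges and $n$ polylogarithmic in $p$.

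## 1 Introduction and background

Let $X\sim N(0,\Sigma)$ have $p$ coordinates. Its conditional independence graph joins $i$ to $j$ when the precision matrix $\Omega=\Sigma^{-1}$ has $\Omega_{ij}\ne0$. Given $n$ observations with second-moment matrix $S$, this Gaussian graphical model (GGM) has log-likelihood
$$L(\Omega)=\tfrac n2\log\det\Omega-\tfrac n2\langle S,\Omega\rangle .$$
Penalized likelihood can recover a sparse graph in polynomial time even when $n\ll p$ [15]. A Bayesian analysis asks for more, namely a distribution over graphs and edge weights. We ask whether such a distribution can be both statistically accurate and provably easy to sample.

**Multiple graphs.** Suppose we have $K$ related data sets, each of size $n$. Write $\mathbf\Omega=(\Omega^{(1)},\dots,\Omega^{(K)})$, and let $\mathbf\Omega_{ij}\in\mathbb R^K$ collect the entries in position $(i,j)$. Zhu and Barber [19] give these entries Laplace priors with a shared inverse-gamma scale. The posterior density is then proportional to $e^{-F}$, where
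$$F(\mathbf\Omega)=-\sum_kL_k(\Omega^{(k)})+\gamma\sum_{i<j}\beta\log\big(1+\|\mathbf\Omega_{ij}\|_1/\beta\big).\tag{1}$$
The curvature of the likelihood does not depend on the data. They use this to show that $F$ is convex on
$$\mathcal S_p(b)=\{\mathbf\Omega:0\preceq\Omega^{(k)}\preceq bI\text{ for all }k\}$$
once $\beta$ exceeds a constant multiple of $\gamma/n$. Their method returns the posterior mode.

**The full posterior.** Convexity also makes this posterior log-concave, which is favorable for sampling. However, a good mode need not come with a good posterior, as Castillo et al. [9] showed for the Bayesian Lasso. The usual remedy is a spike-and-slab or horseshoe prior. Such priors give up log-concavity: each borderline edge can split the posterior in two, and these choices interact.

**Contributions.** We keep $F$ and $\mathcal S_p(b)$, and replace Lebesgue measure by a measure on a lattice. Its spacing is coarse enough for the penalty to force exact zeros, and fine enough to retain the curvature of the likelihood.

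Our main theorem is a dimension-free variance inequality for a smooth extension of this lattice posterior. It shows that the Gibbs sampler mixes in $O(np^3)$ entry updates from the zero matrix. We then prove contraction, and give conditions under which the extension agrees with the posterior up to negligible error. We know of no earlier polynomial-time sampling guarantee for a consistent sparse posterior based on the full undirected Gaussian likelihood with $p\gg n$.

### 1.1 Outline

Section 2 defines the posterior and discusses related work. Section 3 gives the mixing theorem, the sampler and a screening rule. Section 4 gives statistical guarantees, and Section 5 discusses limitations. All proofs are in Appendix A.

## 2 Methodology

### 2.1 A lattice model for multiple GGMs

Fix $K$ and $b\ge2$. The constants $c,C$ depend only on these two numbers and may change between occurrences. Set
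$$\ell=\log(np),\qquad \lambda=\gamma/n,\qquad N=Kp(p+1)/2 .$$
A *coordinate* is one of the $N$ triples $e=(k,i,j)$ with $i\le j$.

Let $\Lambda$ be the set of $K$-tuples of symmetric matrices with entries in $h\mathbb Z$. On $\Lambda\cap\mathcal S_p(b)$, take prior masses proportional to
$$\prod_{i<j}\big(1+\|\mathbf\Omega_{ij}\|_1/\beta\big)^{-\gamma\beta}\;4^{-\|\mathbf\Omega_{ij}\|_1/h}.$$
The first factor is the marginal prior of [19]. The second is a geometric weight on the lattice, which keeps a kink at zero in every off-diagonal coordinate. The posterior is
$$\Pi(\mathbf\Omega)\propto e^{-F(\mathbf\Omega)}\,4^{-\sum_{i<j}\|\mathbf\Omega_{ij}\|_1/h},\qquad\mathbf\Omega\in\Lambda\cap\mathcal S_p(b).$$

**Tuning.** Except in Theorem 5, we assume
$$h=\sqrt{\kappa/n},\qquad C_0\,\ell/h\le\gamma\le n,\qquad\beta\ge C_0\,\gamma/n.\tag{2}$$
Here $\kappa$ is a small constant and $C_0$ a large one, both depending only on $b$ and $K$. The last inequality is the convexity condition of [19], up to its constant.

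**A smooth extension.** Let $\mu=1/(2b^2)$. Fix a function $\varphi(x)=\mu x^2/2+\varphi_0(x)$, with $\varphi_0$ smooth and compactly supported, such that
$$\varphi''\ge\mu/2\ \text{ on }\mathbb R,\qquad\varphi\le-\log\ \text{ on }(0,b],\qquad\varphi=-\log\ \text{ on }[1/b,b].$$
To construct it, extend $x^{-2}$ from $[1/b,b]$ to a smooth function that is at least $\mu$, is at most $x^{-2}$ on $(0,b]$, and equals $\mu$ outside a compact set. Integrate twice to match $-\log$, and subtract $\mu x^2/2$. The result is convex with bounded derivative, so multiplying it by a sufficiently wide cutoff gives $\varphi_0$.

Put $\lambda_0=(\log4)/(nh)$ and $\rho(u)=\lambda\beta\log(1+u/\beta)+\lambda_0u$. Define
$$U(\mathbf\Omega)=\frac n2\sum_k\Big[\langle S^{(k)},\Omega^{(k)}\rangle+\operatorname{tr}\varphi(\Omega^{(k)})\Big],\qquad W(\mathbf\Omega)=U(\mathbf\Omega)+n\sum_{i<j}\rho(\|\mathbf\Omega_{ij}\|_1),$$
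and let $\pi\propto e^{-W}$ on all of $\Lambda$. Then $\Pi\propto w\pi$, where
$$w(\mathbf\Omega)=\exp\Big\{\frac n2\sum_k\big[\log\det\Omega^{(k)}+\operatorname{tr}\varphi(\Omega^{(k)})\big]\Big\}$$
on $\mathcal S_p(b)$ and $w=0$ elsewhere. We have $w\le1$, with equality on the set $\mathcal T$ of tuples whose eigenvalues all lie in $[1/b,b]$. Hence $\Pi\ge\pi$ on $\mathcal T$, and
$$\|\Pi-\pi\|_{\mathsf{TV}}\le1-\pi(\mathcal T).\tag{3}$$

### 2.2 Sparsity and shrinkage of posterior draws

Here is the intuition behind (2). Near zero, the prior on an entry decays like $e^{-\gamma|x|}$. Under Lebesgue measure, an absent edge is therefore drawn with size about $1/\gamma$. A row of such entries has length $\sqrt p/\gamma$, which is large in high dimensions. On the lattice, leaving zero costs a factor $e^{-\gamma h}$, so all absent edges can vanish together when $\gamma h\gg\log p$.

The quadratic part of the log-likelihood varies on the scale $n^{-1/2}$. It barely notices a lattice for which $nh^2$ is small. The two requirements are compatible, at the price of a threshold $\lambda$ of order $\ell/\sqrt n$ in place of $\sqrt{\ell/n}$. On strong edges, the shrinkage $\rho'$ falls towards $\lambda_0=O(n^{-1/2})$.

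### 2.3 Other related work

Banerjee and Ghosal [5] prove contraction at squared Frobenius rate $(p+s)\log p/n$ for a spike-and-slab GGM with $s$ edges. Widely used samplers for shrinkage priors [12, 16] come without polynomial mixing bounds. Recent work also studies posterior propriety [8] and mode-finding [3].

For regression, Yang et al. [17] prove rapid mixing when the coefficients split into strong ones and a collectively negligible remainder. Zhou and Chang [18] treat directed graphs under a minimum signal condition. Other regression samplers are analyzed for random designs with $n$ proportional to $p$ [13], or under restricted isometry [20].

Our mixing proof uses the discrete Bochner method of Boudou et al. [7], together with Hörmander's $L^2$ duality argument. The closest general theorems are those of Ascolani et al. [4], for continuous log-concave measures, and Anari et al. [2], for hypercube measures with small discrete Hessian. Neither covers $\pi$. Fine lattices are known to preserve the tractability of Gaussian measures [11], and grids underlie the coding interpretation of $\ell_1$ penalties [6]. Convex extensions of a likelihood are used for sampling by Nickl and Wang [14].

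## 3 Convexity and sampling

The results of this section are deterministic statements about the observed matrices $S^{(k)}$.

### 3.1 Convexity on the lattice

We need one condition, which can be checked from the data:
$$\sum_j\big(|S^{(k)}_{ij}|-\lambda/4\big)_+^2\le b^2\qquad\text{for all }i,k.\tag{4}$$
It holds with high probability whenever the true covariance matrices have operator norm at most $b$. They need not have sparse inverses.

Write $\operatorname{Var}_e$ for the variance conditional on all coordinates except $e$. The Gibbs sampler repeatedly picks a uniform coordinate and redraws it from its conditional law.

**Theorem 1.** *Assume (2) and (4). For every $g\in L^2(\pi)$,*
$$\operatorname{Var}_\pi(g)\le C\sum_e\mathbb E_\pi\operatorname{Var}_e(g).\tag{5}$$
*The same holds after conditioning any set of off-diagonal coordinates to be zero. The Gibbs sampler for $\pi$ therefore has spectral gap at least $c/N$. Started at zero, it is within total variation distance $\epsilon$ of $\pi$ after $Cp^2\big(np+\log(1/\epsilon)\big)$ updates.*

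The order of the gap is optimal, since a given coordinate is updated only once in $N$ steps on average.

The proof compares lattice second differences of $W$ with its Hessian. Over all coordinates, our bound on the relative error would be of order $h\sqrt p$ or worse, which is useless for $p\gg n$. We show that at every state only $O(\lambda^{-2})$ coordinates in each row matter. The others are held near zero so strongly that their contribution can be absorbed.

### 3.2 Sampling via Gibbs updates

To sample from $\Pi$:

1. Initialize $\mathbf\Omega=0$.
2. Run the number of Gibbs updates given in Theorem 1.
3. Return $\mathbf\Omega$ with probability $w(\mathbf\Omega)$. Otherwise start again.

If $\pi(\mathcal T)\ge1/2$ and $\epsilon\le1/4$, the expected number of runs is at most four, and the output is within $4\epsilon$ of $\Pi$. Theorem 4 gives conditions under which $\pi(\mathcal T)$ is close to one.

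Each conditional law is log-concave, with Gaussian tails on the scale of one lattice step. It can be sampled to any desired accuracy by finding its mode through bisection and evaluating $W$ nearby. An evaluation requires one eigendecomposition, so the total cost is polynomial.

### 3.3 Separation into connected components

The screening rule of [19] for the mode has a counterpart for the whole distribution.

**Theorem 2.** *Assume (2). Suppose the vertices are partitioned into blocks, with $|S^{(k)}_{ij}|\le\lambda/2$ for every $k$ whenever $i,j$ lie in different blocks. Then a draw from $\pi$ is block diagonal with probability at least $1-(np)^{-10}$. Conditional on this event, its blocks are independent, and each has the law $\pi$ formed from its own data.*

## 4 Statistical guarantees

Suppose now that the $k$th sample is Gaussian with covariance $\Sigma^{(k)}=(\Omega_*^{(k)})^{-1}$, where
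$$(2/b)I\preceq\Omega_*^{(k)}\preceq(b/2)I.\tag{6}$$
Let $E$ be the union of the true supports, including the diagonal. Let $s$ be its number of edges and $d$ its largest row size.

For $n\ge\ell$, the standard covariance bound [15] gives
$$\max_k\|S^{(k)}-\Sigma^{(k)}\|_{\max}\le C\sqrt{\ell/n}\tag{7}$$
with probability at least $1-(np)^{-1}$. All three theorems below assume (6) and hold on the event (7). Under (2), this event implies (4).

**Theorem 3.** *Assume (2). With $\pi$-probability at least $1-(np)^{-10}$,*
$$\sum_k\|\Omega^{(k)}-\Omega_*^{(k)}\|_F^2\le C\big(p\ell/n+s\lambda^2\big).$$
*The same holds for $\Pi$ if $dh\le1/b$.*

For the smallest allowed $\gamma$, this rate is $(p\ell+s\ell^2)/n$.

To identify $\pi$ with $\Pi$, we need control in operator norm. Put $\Gamma^{(k)}=\Sigma^{(k)}\otimes\Sigma^{(k)}$, and let $\|\cdot\|_\infty$ denote the largest absolute row sum.

**Theorem 4.** *Assume (2) and one of the following conditions.*

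*(A) Every connected component of $E$ has at most $s_0$ edges, where $s_0\ge1$ and $s_0\lambda^2\le c$.*

*(B) We have $d\lambda\le c$, and $\|\Sigma^{(k)}\|_\infty\le b$ and $\|(\Gamma^{(k)}_{EE})^{-1}\|_\infty\le b$ for all $k$. In addition, either*

- *(i) $\|\Gamma^{(k)}_{E^cE}(\Gamma^{(k)}_{EE})^{-1}\|_\infty\le1-1/b$ for all $k$, or*
- *(ii) $\|(\mathbf\Omega_*)_{ij}\|_1\ge C\beta$ on every edge.*

*Then $\pi(\mathcal T)\ge1-(np)^{-2}$, so Section 3.2 samples $\Pi$ in polynomial time. With probability at least $1-(np)^{-2}$ under either measure, the following also hold.*

- *Under (A), $\max_k\|\Omega^{(k)}-\Omega_*^{(k)}\|_{\mathsf{op}}\le C\lambda\sqrt{s_0}$.*
- *Under (B), $\mathbf\Omega$ is supported on $E$ and $\max_k\|\Omega^{(k)}-\Omega_*^{(k)}\|_{\max}\le C\lambda$. In case (ii), the union of its supports is exactly $E$.*

Condition (A) needs neither incoherence nor a minimum signal. Condition (B)(i) is the setting of Ravikumar et al. [15]. It allows connected graphs with arbitrarily weak edges and $n$ of order $d^2\ell^2$. In (B)(ii), concavity of the penalty removes the need for incoherence.

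The change of measure is essential.

**Theorem 5.** *Let $n\ge\ell$ and $\gamma,\beta>0$. Consider the continuous posterior with density proportional to $e^{-F}$ on $\mathcal S_p(b)$. If $p\ge C(\gamma^2+n\ell)$, it gives probability at most $2^{-N/2}$ to the event*
$$\max_k\|\Omega^{(k)}-\Omega_*^{(k)}\|_{\mathsf{op}}\le1/(2b).$$

Thus, at the smallest $\gamma$ allowed by (2), the continuous posterior is inconsistent once $p\ge Cn\ell^2$, even if the true graphs are empty.

## 5 Discussion

The curvature that makes the log-shift mode computable also gives a sparse posterior that can be sampled in polynomial time.

The result has limits. The prior depends on $n$, and we prove nothing about mixing for the horseshoe or ordinary spike-and-slab priors. Theorem 1 concerns $\pi$, and passing to $\Pi$ needs a spectral guarantee such as Theorem 4. We have not optimized constants or run experiments. It remains open whether the extra logarithm in the rate can be removed while keeping polynomial-time sampling for weak, correlated edges.

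## References

[1] S. Aida and D. Stroock. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.*, 1994.

[2] N. Anari, V. Jain, F. Koehler, H. T. Pham and T.-D. Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. *SODA*, 2024.

[3] B. Arenaza, I. Samengo and S. Risau-Gusman. A partial correlation spike-and-slab estimator for sparse Gaussian graphical models. arXiv:2611.41577.

[4] F. Ascolani, H. Lavenant and G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

[5] S. Banerjee and S. Ghosal. Bayesian structure learning in graphical models. *J. Multivariate Anal.*, 2015.

[6] A. Barron and X. Luo. MDL procedures with $\ell_1$ penalty and their statistical risk. *WITMSE*, 2008.

[7] A.-S. Boudou, P. Caputo, P. Dai Pra and G. Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. *J. Funct. Anal.*, 2006.

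[8] J. S. Carter. Existence of penalised likelihood estimates and posterior propriety of separable prior distributions for Gaussian precision matrices. arXiv:2505.20005.

[9] I. Castillo, J. Schmidt-Hieber and A. van der Vaart. Bayesian linear regression with sparse priors. *Ann. Statist.*, 2015.

[10] E. B. Davies. *Spectral Theory and Differential Operators*. Cambridge University Press, 1995.

[11] C. Gentry, C. Peikert and V. Vaikuntanathan. Trapdoors for hard lattices and new cryptographic constructions. *STOC*, 2008.

[12] Y. Li, B. Craig and A. Bhadra. The graphical horseshoe estimator for inverse covariance matrices. *J. Comput. Graph. Statist.*, 2019.

[13] A. Montanari and Y. Wu. Provably efficient posterior sampling for sparse linear regression via measure decomposition. arXiv:2406.19550.

[14] R. Nickl and S. Wang. On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. *J. Eur. Math. Soc.*, 2024.

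[15] P. Ravikumar, M. Wainwright, G. Raskutti and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electron. J. Stat.*, 2011.

[16] H. Wang. Scaling it up: stochastic search structure learning in graphical models. *Bayesian Anal.*, 2015.

[17] Y. Yang, M. Wainwright and M. Jordan. On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.*, 2016.

[18] Q. Zhou and H. Chang. Complexity analysis of Bayesian learning of high-dimensional DAG models and their equivalence classes. *Ann. Statist.*, 2023.

[19] Y. Zhu and R. F. Barber. The log-shift penalty for adaptive estimation of multiple Gaussian graphical models. arXiv:1406.1812.

[20] S. Kumar, P. Sarkar, K. Tian and Y. Zhu. Spike-and-slab posterior sampling in high dimensions. *COLT*, 2025.

## A Proofs

We choose $\kappa$ first and $C_0$ afterwards. The constants $c,C$ inside the proofs never depend on $C_0$. In Steps 1–4 below and in Lemma 2, they do not depend on $\kappa$ either. By (2), we may assume
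$$K\lambda/\beta\le\mu/16,\qquad h/\lambda\le\kappa,\qquad\lambda_0\le\lambda .$$

Write $H^{(k)}(\mathbf\Omega)=S^{(k)}+\varphi'(\Omega^{(k)})$. The trace of a convex function of a matrix is convex, so
$$U(\mathbf\Omega+\mathbf\Delta)\ge U(\mathbf\Omega)+\frac n2\sum_k\Big[\langle H^{(k)}(\mathbf\Omega),\Delta^{(k)}\rangle+\frac\mu4\|\Delta^{(k)}\|_F^2\Big].\tag{8}$$
The penalty satisfies $\lambda_0\le\rho'\le2\lambda$ and $-\lambda/\beta\le\rho''\le0$. Therefore
$$\rho'(u)\ge\lambda-\lambda u/\beta,\qquad\rho(\|v\|_1)\ge\lambda\|v\|_1-\tfrac\mu8\|v\|_2^2\quad(v\in\mathbb R^K).\tag{9}$$
Along any one coordinate, the second differences of $W$ are at least $\kappa\mu/4-\kappa\lambda/\beta\ge\kappa\mu/8$.

We use the Helffer–Sjöstrand formula [10, §2.2] in the following form. Since $\varphi_0'$ is smooth and compactly supported, there is a complex measure $\nu$ on $\{0<|\operatorname{Im}z|\le1\}$, with $\int|\operatorname{Im}z|^{-8}\,d|\nu|<\infty$, such that for every symmetric $\Omega$,
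$$\varphi'(\Omega)=\mu\Omega+\int G\,d\nu(z),\qquad G=(\Omega-z)^{-1}.\tag{10}$$
The Hessian of $\operatorname{tr}\varphi$ is thus
$$(A,A')\mapsto\mu\langle A,A'\rangle-\int\operatorname{tr}(GAGA')\,d\nu(z),\tag{11}$$
which is bounded by $C\|A\|_F\|A'\|_F$.

### Proof of Theorem 1

Restrict the free coordinates to a large finite box centered at zero. It suffices to prove (5) there with a constant independent of the box. Passing to the limit gives (5) for bounded $g$, and then for all $g\in L^2(\pi)$. Coordinates conditioned to be zero are simply omitted. In this proof we denote states by $x$.

**Step 1: an auxiliary generator.** Root each off-diagonal coordinate at zero and each diagonal coordinate at the lower end of its range. A *move* $a$ at $x$ changes one coordinate by one lattice step, away from its root and within the box. We view $a$ as a symmetric matrix of operator norm $h$.

For a large number $R$, give the move the speed $\sigma_a=R^m$, where $m$ is the number of steps from the root to its starting point. For a function $f$, set
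$$r_a(x)=\frac{\pi(x+a)}{\pi(x)},\qquad u_a(x)=\sigma_a\,r_a(x)\,[f(x+a)-f(x)].$$
Define
$$\mathcal L_ef(x)=\sum_{a\text{ in coordinate }e}u_a(x)-\frac{u_{a'}(x-a')}{r_{a'}(x-a')},$$
where $a'$ is the move in coordinate $e$ that leads to $x$. The last term is absent at the root.

The operator $\mathcal L_e$ generates a reversible chain with outward rates $\sigma_ar_a$ and inward rates $\sigma_a$. So $\mathcal L_ef$ has conditional mean zero given the other coordinates. The sum $\mathcal L=\sum_e\mathcal L_e$ is irreducible.

Write $W_{aa'}(x)=W(x+a+a')-W(x+a)-W(x+a')+W(x)$, and define $U_{aa'}$ and $f_{aa'}$ in the same way. Let $M_{aa'}=1-e^{-W_{aa'}}$, except that $M_{aa'}=0$ for two opposite moves in one coordinate. Put
$$T=\sum_e\mathbb E(\mathcal L_ef)^2,\qquad J=\sum_x\sum_{a,a'}\sigma_a\sigma_{a'}\,\pi(x+a+a')\,f_{aa'}(x)^2,$$
where the last sum is over moves in different coordinates. For $0<\eta<1$, parts (a) and (b) of Lemma 1 below give
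$$\mathbb E(\mathcal Lf)^2\ge\eta T+J+\mathbb E\big[u^\top(M-\eta\operatorname{diag}M)u\big].\tag{12}$$

**Step 2: most pairs are quiet.** Let $Y^{(k)}=S^{(k)}+\varphi_0'(\Omega^{(k)})$. Call a pair $i<j$ *quiet* at $x$ if $|Y^{(k)}_{ij}|\le\lambda/2$ for all $k$. At any other pair, some $k$ satisfies
$$\big(|S^{(k)}_{ij}|-\lambda/4\big)_++|\varphi_0'(\Omega^{(k)})_{ij}|>\lambda/4 .$$
The rows of $\varphi_0'(\Omega^{(k)})$ have length at most $\sup|\varphi_0'|$. By (4), each vertex therefore lies in at most $C/\lambda^2$ pairs that are not quiet.

Divide the moves at $x$ into three sets:

- $\mathcal Q$ contains the moves at quiet pairs.
- $\mathcal A_1$ contains the remaining moves with $r_a>1/4$.
- $\mathcal A_2$ contains all other moves.

At most $D=C(1+\lambda^{-2})$ moves of $\mathcal A=\mathcal A_1\cup\mathcal A_2$ touch any vertex, and $h^2D\le C\kappa$. Two opposite moves satisfy $r_ar_{-a}\le e^{-2nh\lambda_0}=1/16$, by convexity of $U$. Hence $\mathcal A_1$ has at most one move in each coordinate.

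By Lemma 2, the matrix $(U_{aa'})$ on $\mathcal A$ is within $C\kappa^{3/2}$ of $(\nabla^2U[a,a'])$ in operator norm. The latter has norm at most $C\kappa$, and its $\mathcal A_1$ block is at least $(\kappa\mu/4)I$. Apart from opposite moves, the penalty contributes to $W_{aa'}$ only within a single pair $(i,j)$, by at most $\kappa\lambda/\beta$ per entry. Its contribution on $\mathcal A_1$ thus has norm at most $\kappa\mu/16$.

Replacing $W_{aa'}$ by $M_{aa'}$ changes an entry by at most $W_{aa'}^2$. On $\mathcal A$ these changes have row sums at most $C\kappa^2$. For small $\kappa$, we obtain
$$M_{\mathcal A_1\mathcal A_1}\succeq(\kappa\mu/8)I,\qquad\|M_{\mathcal A\mathcal A}\|_{\mathsf{op}}\le C\kappa .$$
Every entry of $M$ is $O(\kappa)$, so also $\|M\|_{\mathsf{op}}\le C\kappa N$. Choose $\eta$ small, independently of $\kappa$. Applying Young's inequality to the cross terms in (12) gives
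$$\mathbb E(\mathcal Lf)^2\ge\eta T+J+c\kappa\,\mathbb E\|u_{\mathcal A_1}\|^2-C\kappa\,\mathbb E\|u_{\mathcal A_2}\|^2-C\kappa N^2\,\mathbb E\|u_{\mathcal Q}\|^2.\tag{13}$$
By Lemma 1(c), $\mathbb E\|u_{\mathcal A_2}\|^2\le T$.

**Step 3: quiet moves are negligible.** Put $\delta=e^{-\gamma h/4}$. For a move $a$ in coordinate $(k,i,j)$ with $i<j$, let $m=\max_{k'}|\Omega^{(k')}_{ij}|$. Inequalities (8) and (9) give
$$-\log r_a(x)\ge nh\Big[\lambda-|Y^{(k)}_{ij}|-\mu\big(m-|\Omega^{(k)}_{ij}|\big)-\mu h\Big].\tag{14}$$
Suppose $a\in\mathcal Q$. If $m-|\Omega^{(k)}_{ij}|\le h$, then $r_a\le\delta$. By Lemma 1(c), these moves contribute at most $4\delta T$ to $\mathbb E\|u_{\mathcal Q}\|^2$.

Otherwise $m\ge|\Omega^{(k)}_{ij}|+2h$. Write $x=x'+a'$, where $a'$ is a move in a coordinate $(k',i,j)$ attaining the maximum $m$. Then $\sigma_{a'}\ge R\sigma_a$. At $x'$, that coordinate is still within $h$ of the largest, and $|Y^{(k')}_{ij}|\le\lambda/2+Ch$. So (14) gives $\pi(x)\le\delta\pi(x')$. We also have
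$$r_a(x)=r_a(x')e^{-W_{aa'}(x')}\le2r_a(x'),$$
$$f(x+a)-f(x)=f(x'+a)-f(x')+f_{aa'}(x').$$
It follows that
$$\pi(x)u_a(x)^2\le8\delta\,\pi(x')u_a(x')^2+\frac{2r_a(x)}R\,\sigma_a\sigma_{a'}\,\pi(x'+a+a')\,f_{aa'}(x')^2 .$$
Each $(x',a)$ arises at most $K$ times. The ratios $r_a$ are bounded on the box by a number $r_{\max}$ that does not depend on $R$. Summing over both cases,
$$\mathbb E\|u_{\mathcal Q}\|^2\le4\delta T+8K\delta\,\mathbb E\|u\|^2+2r_{\max}J/R .$$
For small $\delta$ this implies
$$\mathbb E\|u_{\mathcal Q}\|^2\le C\delta\big(T+\mathbb E\|u_{\mathcal A_1}\|^2\big)+4r_{\max}J/R.\tag{15}$$

**Step 4: the variance inequality.** Insert (15) into (13). Choose $\kappa$ small, then $C_0$ large enough to make $N^2\delta$ small, and finally $R$ large. This yields $\mathbb E(\mathcal Lf)^2\ge\eta T/2$ for every $f$.

Given $g$, solve $\mathcal Lf=g-\mathbb Eg$. Each $\mathcal L_ef$ has conditional mean zero, so Cauchy–Schwarz gives
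$$\operatorname{Var}(g)=\sum_e\mathbb E[g\,\mathcal L_ef]\le\Big(\sum_e\mathbb E\operatorname{Var}_e(g)\Big)^{1/2}T^{1/2}.$$
Since $T\le2\operatorname{Var}(g)/\eta$, this proves (5) with constant $2/\eta$.

**Step 5: mixing from zero.** From now on $\kappa$ is fixed. The Gibbs kernel is an average of orthogonal projections, and its Dirichlet form is $N^{-1}\sum_e\mathbb E\operatorname{Var}_e$. After $t$ steps, its distance from $\pi$ is therefore at most $\pi(0)^{-1/2}e^{-ct/N}$.

Apply (8) and (9) at zero to bound $1/\pi(0)=\sum_xe^{W(0)-W(x)}$ by a product of one-dimensional sums:

- A diagonal coordinate contributes at most $e^{Cn}$.
- An off-diagonal coordinate with $|S^{(k)}_{ij}|\le\lambda/2$ contributes at most $1+4e^{-\gamma h/2}$.
- Any other coordinate contributes at most $\exp\{Cn(|S^{(k)}_{ij}|-\lambda/4)^2\}$.

By (4), $\log(1/\pi(0))\le Cnp$. ∎

**Lemma 1.** *In the notation of Step 1:*

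*(a) $\mathbb E(\mathcal Lf)^2=T+J+\mathbb E[u^\top(M-\operatorname{diag}M)u]$.*

*(b) $T\ge\mathbb E\sum_aM_{aa}u_a^2$.*

*(c) $T\ge\mathbb E\sum_{a:\,r_a\le1/4}u_a^2/(4r_a)$.*

*Proof.* For (a), expand $\mathbb E[\mathcal L_ef\,\mathcal L_{e'}f]$ with $e\ne e'$, and group the terms by lattice squares $x,\ x+a,\ x+a',\ x+a+a'$. Write $f_a=f(x+a)-f(x)$. One square contributes
$$\pi(x)u_au_{a'}+\sigma_a\sigma_{a'}\pi(x+a+a')\Big[(f_a+f_{aa'})(f_{a'}+f_{aa'})-(f_a+f_{aa'})f_{a'}-f_a(f_{a'}+f_{aa'})\Big].$$
The bracket equals $f_{aa'}^2-f_af_{a'}$. Since $\pi(x+a+a')=\pi(x)r_ar_{a'}e^{-W_{aa'}}$, part (a) follows.

For (b) and (c), condition on all coordinates but one, and follow one branch away from the root. At distance $m$, write $\pi_m,r_m,u_m$ for the corresponding quantities, with $r_m=u_m=0$ at the last point. The ratios $r_m$ are nonincreasing by log-concavity. With $v_m=\sqrt{\pi_m}\,u_m$, the branch contributes
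$$\sum_{m\ge1}\big(v_m-v_{m-1}/\sqrt{r_{m-1}}\big)^2$$
to the conditional mean of $(\mathcal L_ef)^2$.

Take $\bar r_m=r_m$ for (b), and $\bar r_m=\max\{r_m,\min(2r_m,1/2)\}$ for (c). Both sequences are nonincreasing. Apply $(A-B)^2\ge(1-1/\theta)A^2+(1-\theta)B^2$ with $\theta=\bar r_m$ to every term except the last. The branch contributes at least
$$\sum_{m\ge0}\alpha_mv_m^2-\Big(1-\frac1{\bar r_0}\Big)v_0^2,\qquad\alpha_m=1-\frac{\bar r_{m+1}}{\bar r_m}+(1-\bar r_{m+1})\Big(\frac1{r_m}-\frac1{\bar r_m}\Big),$$
where the sum omits the last point.

If there is one branch, the root contributes $v_0^2$, which covers the subtracted term. If there are two, the root contributes $(v_++v_-)^2$. What remains after the two subtractions is
$$v_+^2/\bar r_++2v_+v_-+v_-^2/\bar r_- .$$
This is nonnegative because $\bar r_+\bar r_-\le4r_+r_-\le1$.

For the first choice of $\bar r$, we have $\alpha_m=1-r_{m+1}/r_m\ge M_{aa}$. For the second, every $\alpha_m$ is nonnegative, because $\bar r_m\ne r_m$ implies $\bar r_{m+1}\le1/2$. Moreover, $\alpha_m\ge1/(4r_m)$ when $r_m\le1/4$. ∎

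**Lemma 2.** *Let $\mathcal A$ be a set of moves at $\mathbf\Omega$, at most $D$ of which touch any one vertex. The matrix $\big(U_{aa'}-\nabla^2U(\mathbf\Omega)[a,a']\big)_{a,a'\in\mathcal A}$ has operator norm at most $C\kappa(h\sqrt D+h^2D)$.*

*Proof.* Different graphs do not interact in $U$, so we may take $K=1$. The difference $U_{aa'}$ is the average of $\nabla^2U(\Omega+ta+t'a')[a,a']$ over $t,t'\in[0,1]$. Fix $z$, let $y=|\operatorname{Im}z|$, and put
$$G_{t,t'}=(\Omega+ta+t'a'-z)^{-1},\qquad G=G_{0,0},\qquad\psi_{aa'}(t,t')=\operatorname{tr}(G_{t,t'}\,a\,G_{t,t'}\,a').$$
All these resolvents have norm at most $1/y$. By (11), it suffices to prove
$$\|\psi(t,t')-\psi(0,0)\|_{\mathsf{op}}\le Cy^{-8}\big(h^3\sqrt D+h^4D\big).\tag{16}$$

Let $V$ and $V'$ be the vertex sets of $a$ and $a'$. The resolvent identity gives $G_{t,0}\,a\,G_{t,0}=G\tilde aG$, where
$$\tilde a=(I-taG_{t,0})\,a\,(I-tG_{t,0}a).$$
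The matrix $\tilde a-a$ does not depend on $a'$. It is supported on $V\times V$ and has norm at most $3h^2y^{-2}$. For unit vectors $u,v$, we therefore have
$$\Big\|\sum_au_a(\tilde a-a)\Big\|_F\le Ch^2y^{-2}\sqrt D,\qquad\Big\|\sum_av_aa\Big\|_F\le2h .$$
Hence $\|\psi(t,0)-\psi(0,0)\|_{\mathsf{op}}\le Cy^{-4}h^3\sqrt D$. The same bound holds for $\psi(0,t')-\psi(0,0)$.

It remains to bound $\psi(t,t')-\psi(t,0)-\psi(0,t')+\psi(0,0)$. The identities $G_{t,0}=(I-tG_{t,0}a)G$ and $G_{t,t'}=G_{t,0}(I-t'a'G_{t,t'})$ show that the $V\times V'$ blocks satisfy
$$\|G_{t,t'}[V,V']\|_F\le(1+h/y)^2\,\|G[V,V']\|_F .$$
The derivative $\partial_t\partial_{t'}\psi_{aa'}$ is a sum of six traces. Each contains two factors $a$, two factors $a'$ and four resolvents, at least two of which pass between $V$ and $V'$. Thus
$$|\partial_t\partial_{t'}\psi_{aa'}|\le Ch^4y^{-6}\|G[V,V']\|_F^2 .$$
For fixed $a$, we have $\sum_{a'}\|G[V,V']\|_F^2\le2Dy^{-2}$, and likewise with the roles reversed. The remaining matrix therefore has absolute row and column sums at most $Ch^4y^{-8}D$. This proves (16). ∎

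### Proof of Theorem 2

If $\mathbf\Omega$ is block diagonal, so is each $\varphi'(\Omega^{(k)})$. Hence $H^{(k)}_{ij}(\mathbf\Omega)=S^{(k)}_{ij}$ between blocks. Apply Lemma 3 below and sum over block diagonal $\mathbf\Omega$. On this set $W$ is a sum over blocks, which gives the independence. ∎

**Lemma 3.** *Let $I$ be a symmetric set of off-diagonal positions. Suppose $\mathbf\Omega\in\Lambda$ vanishes on $I$, and $|H^{(k)}_{ij}(\mathbf\Omega)|\le(1-\frac1{2b})\lambda$ on $I$ for all $k$. Then*
$$\sum_{\mathbf\Delta}\pi(\mathbf\Omega+\mathbf\Delta)\le(np)^{-10}\,\pi(\mathbf\Omega),$$
*where the sum is over nonzero $\mathbf\Delta\in\Lambda$ supported on $I$.*

*Proof.* By (8) and (9),
$$W(\mathbf\Omega+\mathbf\Delta)-W(\mathbf\Omega)\ge\frac\gamma{2b}\sum_{i<j}\|\mathbf\Delta_{ij}\|_1 .$$
The sum is therefore at most $\big[(1+4e^{-\gamma h/(2b)})^N-1\big]\pi(\mathbf\Omega)$. Now use $\gamma h\ge C_0\ell$. ∎

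### Proof of Theorem 3

Let $\mathbf\Delta=\mathbf\Omega-\mathbf\Omega_*$, $\|\mathbf\Delta\|^2=\sum_k\|\Delta^{(k)}\|_F^2$ and $q=p\ell+sn\lambda^2$. By (6), $H^{(k)}(\mathbf\Omega_*)=S^{(k)}-\Sigma^{(k)}$.

Apply (7) and (8). For the penalty, use (9) outside $E$ and $\rho'\le2\lambda$ on $E$. Young's inequality on the coordinates in $E$ gives
$$W(\mathbf\Omega)-W(\mathbf\Omega_*)\ge2cn\|\mathbf\Delta\|^2+\frac\gamma2\sum_{i<j,\ (i,j)\notin E}\|\mathbf\Delta_{ij}\|_1-Cq .$$

Round $\mathbf\Omega_*$ entrywise to a nearest lattice point $\mathbf\Omega_0$. At most $K(p+s)$ coordinates change, each by at most $h/2$. By (7) and (11),
$$W(\mathbf\Omega_0)-W(\mathbf\Omega_*)\le C(p+s)\sqrt\ell+Cs\gamma h\le Cq .$$
Since $\pi(\mathbf\Omega)\le e^{W(\mathbf\Omega_0)-W(\mathbf\Omega)}$, summing one coordinate at a time yields
$$\mathbb E_\pi e^{cn\|\mathbf\Delta\|^2}\le e^{Cq}\,C^{K(p+s)}\,(1+4e^{-\gamma h/2})^N\le e^{C'q}.$$
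Markov's inequality proves the claim for $\pi$.

If $dh\le1/b$, then $\mathbf\Omega_0\in\mathcal T$. In that case $\Pi(\mathbf\Omega)\le e^{W(\mathbf\Omega_0)-W(\mathbf\Omega)}$ as well, and the same calculation applies. ∎

### Proof of Theorem 4

In each case we find an event of $\pi$-probability at least $1-(np)^{-2}$ that lies in $\mathcal T$ and has the stated properties. This suffices, since $\Pi\ge\pi$ on $\mathcal T$.

**Condition (A).** By (7), Theorem 2 applies to the connected components of $E$. Apply the proof of Theorem 3 to each component, keeping $\ell$ unchanged. A component has at most $s_0+1$ vertices, so its squared Frobenius error is at most $Cs_0\lambda^2$, except with probability $(np)^{-10}$. A union bound gives operator norm error at most $C\lambda\sqrt{s_0}\le1/b$.

**Condition (B).** We adapt the primal–dual witness argument of [15], with (5) taking the place of uniqueness of the optimum. Let $\pi_E$ be $\pi$ conditioned on being supported on $E$. Let $\bar{\mathbf\Omega}$ be its mean, and put $\zeta=\ell/\sqrt n\le\lambda/C_0$. In Steps 1 and 2, expectations are under $\pi_E$. We suppress $k$ where possible.

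*Step 1: fluctuations.* Since second differences of $W$ are at least $c$, each conditional law puts mass at most $e^{-c|m|(|m|-1)}$ at $m$ steps from its mode. It therefore puts mass at least $c$ at the mode, and its variance is at most $C/n$. By (5), the coordinates have covariance matrix at most $(C/n)I$. For $Z=\Omega-\bar\Omega$ and any fixed vector $v$, this gives
$$\mathbb E\|Zv\|^2\le Cd\|v\|^2/n.\tag{17}$$

Let $X$ be one centered coordinate, and let $\Phi(t)=\mathbb Ee^{tX}$. For $|t|\le\sqrt n$, the same conditional bounds and (5) give
$$\Phi(t)-\Phi(t/2)^2=\operatorname{Var}(e^{tX/2})\le(Ct^2/n)\,\Phi(t).$$
As in [1], iterate $\Phi(t)\le\Phi(t/2)^2/(1-Ct^2/n)$ to obtain $\Phi(\pm c\sqrt n)\le3$. Thus, for a suitable $C$, the set
$$\mathcal G=\big\{\mathbf\Omega\in\Lambda\text{ supported on }E:\ \|\mathbf\Omega-\bar{\mathbf\Omega}\|_{\max}\le C\zeta\big\}$$
has $\pi_E(\mathcal G)\ge1-(np)^{-10}$.

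*Step 2: the mean.* Let $a$ be a lattice step of either sign in a coordinate of $E$. Translation invariance of the lattice gives $\mathbb Ee^{W(\mathbf\Omega)-W(\mathbf\Omega+a)}=1$. By Jensen's inequality, $\mathbb E[W(\mathbf\Omega+a)-W(\mathbf\Omega)]\ge0$. Using both signs and (11),
$$\|\mathbb EH(\mathbf\Omega)_E\|_{\max}\le\omega+\lambda_0+Ch,\qquad\omega=\max_{\text{edges }(i,j)}\mathbb E\,\frac{\lambda\beta}{\beta+(\|\mathbf\Omega_{ij}\|_1-h)_+}\le\lambda .$$

Let $G$ and $\bar G$ be the resolvents of $\Omega$ and $\bar\Omega$. Then $\mathbb EG-\bar G=\mathbb E[\bar GZGZ\bar G]$. By (10), (17) and Cauchy–Schwarz,
$$\|\mathbb E\varphi'(\Omega)-\varphi'(\bar\Omega)\|_{\mathsf{op}}\le Cd/n\le C\zeta .$$
Together with (7), this shows that $\xi=(\Sigma+\varphi'(\bar\Omega))_E$ satisfies $\|\xi\|_{\max}\le\omega+C\zeta\le2\lambda$.

If $\Delta$ is supported on $E$ and $bd\|\Delta\|_{\max}\le1/2$, the Neumann series gives
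$$(\Omega_*+\Delta)^{-1}=\Sigma-\Sigma\Delta\Sigma+\operatorname{Rem}(\Delta),\qquad\|\operatorname{Rem}(\Delta)\|_{\max}\le2b^3d\|\Delta\|_{\max}^2.\tag{18}$$
Since $d\lambda\le c$, the map $\Delta\mapsto\Gamma_{EE}^{-1}(\xi+\operatorname{Rem}(\Delta)_E)$ preserves the set of symmetric $\Delta$ supported on $E$ with $\|\Delta\|_{\max}\le4b\lambda$. By Brouwer's theorem it has a fixed point. At that point $\Omega_*+\Delta$ has spectrum in $[1/b,b]$, so $(\Sigma+\varphi'(\Omega_*+\Delta))_E=\xi$.

Strict convexity of $\operatorname{tr}\varphi$ allows only one solution of this equation supported on $E$. Hence $\bar\Omega=\Omega_*+\Delta$. Every member of $\mathcal G$ is therefore within $5b\lambda$ of $\mathbf\Omega_*$ entrywise, and $\mathcal G\subset\mathcal T$.

*Step 3: gradients outside $E$.* Let $\chi=\|\Gamma_{E^cE}\Gamma_{EE}^{-1}\|_\infty\le b^3$. In case (i), $\chi\omega\le(1-1/b)\lambda$.

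In case (ii), let $\theta$ be the smallest true edge norm. On $\mathcal G$, every edge has $\|\mathbf\Omega_{ij}\|_1-h\ge\theta/2$. Thus no edge is missing, and
$$\omega\le2\lambda\beta/\theta+\lambda(np)^{-10}\le\lambda/(2b^3).$$
Again $\chi\omega\le(1-1/b)\lambda$.

By (7), (18) and the fixed-point equation, every $\mathbf\Omega\in\mathcal G$ satisfies
$$\|H(\mathbf\Omega)_{E^c}\|_{\max}\le\chi\omega+C\zeta+Cd\lambda^2\le\Big(1-\frac1{2b}\Big)\lambda.\tag{19}$$

*Step 4: removing the conditioning.* Apply (5), for the full measure $\pi$, to the indicator of $\mathcal G$. The quantity $\mathbb E_\pi\operatorname{Var}_e(\mathbf 1_{\mathcal G})$ is the probability that a draw from $\pi$ lies in $\mathcal G$ and leaves it when coordinate $e$ is redrawn.

For a coordinate in $E$, the redrawn state has law $\pi$ and remains supported on $E$. By Step 1, the probability is at most $2(np)^{-10}\pi(\mathcal G)$. For any other coordinate, (19) and Lemma 3 bound it by $(np)^{-10}\pi(\mathcal G)$. Therefore
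$$\pi(\mathcal G)\big(1-\pi(\mathcal G)\big)\le CN(np)^{-10}\,\pi(\mathcal G).$$
Dividing by $\pi(\mathcal G)>0$ gives $\pi(\mathcal G)\ge1-(np)^{-2}$, since (2) forces $n$ to be large. ∎

### Proof of Theorem 5

Let $\mathcal B$ be the event in the statement. The dilation $\mathbf\Omega_*+\mathbf\Delta\mapsto\mathbf\Omega_*+2\mathbf\Delta$ sends $\mathcal B$ into $\mathcal T$ and multiplies volume by $2^N$.

On $\mathcal B$ we have $\|\Delta^{(k)}\|_F^2\le p$, and hence $\sum_{ij}|\Delta^{(k)}_{ij}|\le p^{3/2}$. Expand the likelihood to second order about $\mathbf\Omega_*$, and use (7) and the Lipschitz bound on the penalty. This gives
$$F(\mathbf\Omega_*+2\mathbf\Delta)-F(\mathbf\Omega_*+\mathbf\Delta)\le C\big[(\gamma+\sqrt{n\ell})\,p^{3/2}+np\big]\le\tfrac N2\log2,$$
where the last step uses the assumption on $p$. The dilated set therefore has at least $2^{N/2}$ times the posterior mass of $\mathcal B$. Its mass is at most one, which proves the claim. ∎
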